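\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
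\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\MK}{\mathsf{MK}}
\newcommand{\Split}{\mathsf{Split}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning the ReLU in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Kanade, Klivans and Thaler showed that a ReLU on the unit sphere can be
learned to excess loss $\eps$, under any distribution and with arbitrary labels,
in time $2^{O(1/\eps)}\cdot n^{O(1)}$. They asked whether the dependence on $\eps$
can be improved. We give an algorithm with running time
$2^{o(1/\eps)}\cdot n^{O(1)}$ for every loss they consider, including the absolute
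loss, in both the agnostic and the reliable model. No kernel chosen before seeing
the data can achieve this. The same method learns depth-two networks of total
weight $W$ in time $2^{o(W/\eps)}\cdot n^{O(1)}$. It also agnostically learns
halfspaces with margin $\gamma$, to any fixed excess error, in time
$2^{O(1/(\gamma\log(1/\gamma)))}\cdot n^{O(1)}$.

The main tool is a structure theorem for arbitrary distributions on the ball. If
$\vw\cdot\vx$ has standard deviation $\sigma$, then $O(1/\sigma)$ bits of guessing
split the distribution into pieces on which $\vw\cdot\vx$ is nearly Gaussian. The
pieces are generated from unlabeled data, without knowledge of $\vw$.
\end{abstract}

\section{Introduction}

For $\vw\in\R^n$ with $\|\vw\|\le1$, let $\relu_\vw(\vx)=\max(0,\vw\cdot\vx)$. We
study the cost of predicting as well as the best such unit when nothing is assumed
about the data except that the inputs are bounded.

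\begin{problem}[Agnostically Learning a ReLU]\label{prob:relu}
Let $\D$ be any distribution on $\Sph^{n-1}\times[0,1]$ and let $\ell$ be a convex
Lipschitz loss. Given i.i.d.\ examples from $\D$, find a hypothesis $h$ with
$\E\,\ell(h(\vx),y)\le\min_\vw\E\,\ell(\relu_\vw(\vx),y)+\eps$.
\end{problem}

Goel, Kanade, Klivans and Thaler~\cite{GKKT} solved this problem, and its reliable
variant, in time $2^{O(1/\eps)}\cdot n^{O(1)}$. They approximate the rectifier by a
polynomial of degree $O(1/\eps)$ and optimize over a ball in a kernel space. Their
paper ends by asking for a better dependence on $\eps$.

There are reasons to suspect that there is none. The degree is optimal. A proper
learner for the squared loss needs time $2^{\Omega(1/\eps^2)}$ under
Gap-ETH~\cite{GKMR}. For the absolute loss, every fixed kernel needs norm
$2^{\Omega(1/\eps)}$, and for some other $1$-Lipschitz activations every
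statistical query algorithm has complexity $2^{\Omega(1/\eps)}$
(Section~\ref{sec:hard}). To our knowledge, no bound of the form
$2^{o(1/\eps)}\cdot n^{O(1)}$ was known for the absolute loss.

\subsection{Our Contributions}

We answer the question for all of the losses considered in~\cite{GKKT}. In this
introduction we suppress the failure probability and the Lipschitz constant. For
small $\eps$ put
\[
 \mathcal K(\eps)=\frac{1}{\eps\,(\log\log(1/\eps))^{1/3}}.
\]

\begin{theorem}\label{thm:main}
ReLUs with $\|\vw\|\le1$ are agnostically learnable, and reliably learnable, under
every distribution on $\Sph^{n-1}\times[0,1]$ in time
$2^{O(\mathcal K(\eps))}\cdot n^{O(1)}=2^{o(1/\eps)}\cdot n^{O(1)}$.
\end{theorem}

The factor saved in the exponent grows very slowly, and we do not determine the
optimal exponent. The theorem shows that the complexity of
Problem~\ref{prob:relu} is not exponential in $1/\eps$, and that it is not governed
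by the degree of polynomial approximation.

The proof rests on a statement about distributions, given formally as
Theorem~\ref{thm:split}. A randomized procedure takes a distribution $p$ on the
unit ball and outputs a reweighting of it. For \emph{every} unit vector $\vw$ with
$\Var_p(\vw\cdot\vx)\le\sigma^2$, most of $p$ is a mixture of outputs under which
$\vw\cdot\vx/\sigma$ is close to a Gaussian, possibly of variance zero. At fixed
accuracy, all density ratios in this mixture are $2^{O(1/\sigma)}$, in any
dimension. For comparison, finding $\vw\cdot\vx$ to within $\sigma$ by random
projection and enumeration costs $2^{\Theta(1/\sigma^2)}$.

\subsection{Applications to Networks and Halfspaces}

\begin{theorem}\label{thm:net}
Networks $\sum_i c_i\,\relu_{\vw_i}$ of any width with $\|\vw_i\|\le1$ and
$\sum_i|c_i|\le W$ are agnostically learnable on $\Sph^{n-1}$ in time
$2^{O(\mathcal K(\eps/W))}\cdot n^{O(1)}=2^{o(W/\eps)}\cdot n^{O(1)}$.
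\end{theorem}

For classification we save a full logarithm.

\begin{theorem}\label{thm:margin}
Fix $\eps>0$. Under any distribution on $\Sph^{n-1}\times\{-1,1\}$, a classifier $h$
with
\[
 \Pr[h(\vx)\ne y]\le\min_{\|\vw\|\le1}\Pr[y\,\vw\cdot\vx<\gamma]+\eps
\]
can be learned in time $2^{O(1/(\gamma\log(1/\gamma)))}\cdot n^{O(1)}$.
\end{theorem}

The algorithms of Shalev-Shwartz, Shamir and Sridharan~\cite{SSS} and of Birnbaum
and Shalev-Shwartz~\cite{BS} take time exponential in $1/\gamma$ for this problem.
Theorem~\ref{thm:margin} gives polynomial time down to
$\gamma=1/(\log n\,\log\log n)$.

\subsection{Hardness}

Section~\ref{sec:hard} records the two barriers mentioned above, together with a
statistical query lower bound of $2^{\Omega(\eps^{-2/3})}$ for the ReLU itself.
These follow from standard arguments.

\subsection{Techniques and Related Work}

A polynomial of degree about $k$ handles the ReLU except in the slab
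$|\vw\cdot\vx|\le1/k$, where it errs by about $1/k$. There are two situations in
which one can do better. If $\vw\cdot\vx$ is spread out, the slab has little mass.
If $\vw\cdot\vx$ has exponential tails at scale $1/k$, polynomials resolve details
of size $1/(k\log k)$ on average. An arbitrary distribution is in neither
situation. We split it into pieces that are, and use the densities of the pieces as
extra features.

The pieces come from a random walk that repeatedly multiplies the distribution by a
function close to $1$. In the analysis we bias the coins of the walk toward $\vw$.
On average this tilts the distribution by $e^{\lambda\vw\cdot\vx}$, at an entropy
cost linear in $\lambda$. Under a tilt, the mean of $\vw\cdot\vx$ moves at a rate
equal to its variance, and the variance moves at a rate equal to its third central
moment. If the third moment stays small, the moment generating function is
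therefore Gaussian. The key step is Lemma~\ref{lem:drift}. The walk also maintains
a coordinate system, and a large third moment lets it shrink
$\|\vw\|^2+\tr\Cov(\vx)$ in these coordinates. This potential is nonnegative, so
the third moment is rarely large. The argument loses no logarithmic factor, which
is essential because a logarithm is all that the polynomials gain.

The walk is a discrete form of Eldan's stochastic localization~\cite{Eldan}.
Correlated Gaussian rounding at a cost linear in the norm appears in Rothvoss's
proof~\cite{Rothvoss} of Lovett's bound for low-rank matrices~\cite{Lovett}, and
Barak, Kothari and Steurer~\cite{BKS} use related reweightings algorithmically. The
logarithmic rate of approximation under exponential tails is
classical~\cite{Lubinsky}; see~\cite{BK,KW} for complex-analytic treatments. For
reliability we use one-sided polynomials, following Kanade and Thaler~\cite{KT}.

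The closest result in spirit is the $2^{\tilde O(n^{1/3})}$ agnostic learner for
disjunctions of Diakonikolas, Kane and Ren~\cite{DKR} (see also~\cite{CPS}). It
beats polynomial regression by guessing a partition of the data, using the
combinatorial structure of disjunctions. Esfandiari and Hajiaghayi~\cite{EH}
agnostically learn halfspaces and their compositions on the Boolean cube in time
$2^{O(n/\log\log n)}$. In both cases the exponent grows with the dimension.

\section{Preliminaries}

\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.
The letters $C,C_0,C_1,C_2$ and the $O(\cdot)$ notation stand for absolute
constants, except that in Theorem~\ref{thm:margin} they may depend on $\eps$.
Running times count operations on real numbers, with eigendecomposition and
one-variable root finding as primitives. We may assume that $\eps$ and $\gamma$ are
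sufficiently small.

\subsection{Learning Models}

Concepts and hypotheses take values in an interval $I\subseteq[-1,1]$, which is
$[0,1]$ for ReLUs. We write $\clip$ for the projection onto $I$. A loss $\ell(t,y)$
is convex and $1$-Lipschitz in $t\in I$, takes values in $[0,2]$, and can be
evaluated together with a subgradient. Any convex Lipschitz loss has this form
after rescaling and subtracting a function of $y$. We extend it to all real $t$ as
$\ell(\clip(t),y)+|t-\clip(t)|$. The extension is convex and $1$-Lipschitz, and
clipping does not increase it.

An \emph{agnostic} learner for a class $\CC$ outputs, with probability $1-\delta$,
a hypothesis whose expected loss is within $\eps$ of the best in $\CC$. For
\emph{reliable} learning~\cite{GKKT} the loss is also assumed monotone, that is,
minimized at $t=y$. Put
\[
 \LL_{=0}(h)=\Pr[h(\vx)\ne0,\ y=0],\qquad
 \LL_{>0}(h)=\E\big[\ell(h(\vx),y)\,\ind[y>0]\big].
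\]
The learner must achieve $\LL_{=0}(h)\le\eps$ and $\LL_{>0}(h)\le\LL_{>0}(f)+\eps$
for every $f\in\CC$ with $\LL_{=0}(f)=0$. Our time bounds cover both training and
evaluating $h$.

\subsection{Kernel Methods}

Let $\psi_d$ be the feature map of the multinomial kernel
$\MK_d(\vx,\vx')=\sum_{j\le d}(\vx\cdot\vx')^j$. On the unit ball
$\|\psi_d(\vx)\|^2\le d+1$.

\begin{fact}[\cite{She12,GKKT}]\label{fact:kernel}
Let $P$ have degree at most $d$, with $|P|\le M$ on $[-1,1]$. Then every
coefficient of $P$ is at most $(4e)^dM$ in absolute value. For $\|\vw\|\le1$ there
is $\vv$ with $P(\vw\cdot\vx)=\langle\vv,\psi_d(\vx)\rangle$ and
$\|\vv\|\le\sqrt{d+1}\,(4e)^dM$.
\end{fact}

\begin{definition}[Adaptive Kernels]
A class $\CC$ has \emph{adaptive $(\eps,B)$-kernels} if there is a randomized
algorithm with the following property. Given any $\vx_1,\dots,\vx_m$ in the unit
ball, it computes in time $\poly(n,m,B)$ the Gram matrix of vectors
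$\Psi_1,\dots,\Psi_m$ of norm at most $B$, and for each $f\in\CC$,
\[
 \E\min_{\|\vv\|\le B}\frac1m\sum_{i=1}^m
 \big|\langle\vv,\Psi_i\rangle-f(\vx_i)\big|\le\eps .
\]
\end{definition}

Note that $B$ may not depend on $m$ or $n$.

\subsection{Approximation Theory}

We use Jackson's theorem~\cite{DL}: for fixed $r$, a function on $[-1,1]$ whose
$r$th derivative is bounded by $M$ is within $O(Md^{-r})$ of a polynomial of degree
$d\ge r$. The next two lemmas correspond to the two situations described in the
introduction.

\begin{lemma}\label{lem:exp}
Let $k$ be sufficiently large. Let $g:\R\to[-1,1]$ be $R$-Lipschitz and supported on
an interval of length at most $1$. There is a polynomial $P$ of degree at most
$\sqrt k$ with
\[
 |g(t)-P(t)|\le O(R/\log k)+e^{|t|}/k\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
Put $\Theta=\frac1{10}\log k$. Convolve $g$ with the probability density
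proportional to $(\sin(\Theta t/4)/t)^4$. This changes $g$ by $O(R/\Theta)$, and the
result has the form $\int_{-\Theta}^{\Theta}a(\theta)e^{i\theta t}d\theta$ with
$\int|a|\le\Theta$.

The map $\lambda(s)=\frac4\pi\arctan s$ sends the unit disc onto the strip
$|\mathrm{Re}\,\lambda|<1$ and fixes $0$. Hence
$e^{\lambda(s)t}=\sum_jP_j(t)s^j$, where $P_j$ is a polynomial of degree at most
$j$, and $|P_j(t)|\le e^{|t|}$ by Cauchy's estimate. We have $i\theta=\lambda(s)$ for
$s=i\tanh(\pi\theta/4)$, and $|s|\le1-e^{-\pi\Theta/2}\le1-k^{-1/6}$ when
$|\theta|\le\Theta$. So the terms with $j\le\sqrt k$ approximate $e^{i\theta t}$ to
within $k^{1/6}\exp(-k^{1/3})e^{|t|}$. Integrate against $a$ and take real parts.
\end{proof}

\begin{lemma}\label{lem:anti}
There is a constant $C_0\ge1$ such that the following holds for
$0<\eta\le\beta\le1/10$ and $\tau=\eta^{C_0/\beta^2}$. Suppose $\eta^5\le v\le1$,
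$\E e^{|Z|}\le\eta^{-2}$, and $|\E e^{\lambda Z}-e^{\lambda^2v/2}|\le\tau$ for all
$\lambda\in[-\frac12,\frac12]$. Then $\Pr[|Z-t|\le\beta\sqrt v]=O(\beta)$ for every
$t$.
\end{lemma}

\begin{proof}
Let $G\sim N(0,v)$ and $F_j=(\E Z^j-\E G^j)/j!$, so that $|F_j|\le2\eta^{-2}$. With
$J=\lceil\log_{50}(1/\tau)\rceil$, the polynomial $\sum_{j\le J}F_j\lambda^j$ is
bounded by $3\eta^{-2}\tau$ on $[-\frac1{50},\frac1{50}]$. By
Fact~\ref{fact:kernel}, for $j\le J$,
\[
 |F_j|\le50^j\cdot11^J\cdot3\eta^{-2}\tau\le33\cdot50^j\eta^{-2}\tau^{1/3}.
\]
Let $D=2\lceil5/\beta^2\rceil$, which is at most $J$ for large $C_0$, and let
$\Theta=1/(\beta\sqrt v)\le\eta^{-4}$. For $|\theta|\le\Theta$, Taylor's theorem gives
\[
 \big|\E e^{i\theta Z}-e^{-\theta^2v/2}\big|
 \le\sum_{j\le D}|F_j|\Theta^j+\frac{2\Theta^D\E G^D}{D!}.
\]
The sum is at most $\beta$ for large $C_0$. The last term is at most
$2(e/10)^{D/2}\le\beta$. Esseen's inequality~\cite{Esseen} states that
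$\Pr[|Z-t|\le1/\Theta]\le\frac C\Theta\int_{-\Theta}^\Theta|\E e^{i\theta Z}|\,d\theta$,
and the right side is now $O(\beta)$.
\end{proof}

\section{Splitting a Distribution into Gaussian Pieces}\label{sec:split}

Let $X$ be a list of $m$ points in the unit ball of $\R^n$.

\begin{theorem}\label{thm:split}
There are a constant $\eta_0\in(0,1/10]$ and a randomized procedure
$\Split(p,L,\tau)$ that maps a distribution $p$ on $X$ to a distribution $q$ on $X$
in time $\poly(m,n,L,1/\tau)$, with the following property. Let $L\ge1$,
$0<\tau\le\eta\le\eta_0$ and $c=L\tau^{-90}$. For every $\vu$ with $\|\vu\|\le L$ and
$\Var_p(\vu\cdot\vx)\le\eta^4$ there is a function $\Gamma\in[0,e^c]$ of the coins of
the procedure such that:
\begin{enumerate}
\item[(i)] $\E[\Gamma q(\vx)]\le p(\vx)$ for all $\vx\in X$, and
$\E\big[\Gamma\cdot q\{\vx:q(\vx)\le e^cp(\vx)\}\big]\ge1-O(\eta)$.
\item[(ii)] Whenever $\Gamma>0$, the variable $Z=\vu\cdot\vx-\E_q[\vu\cdot\vx]$ has
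variance $v\le1$ under $q$, and
\[
 \E_qe^{|Z|}\le\eta^{-2},\qquad
 \big|\E_qe^{\lambda Z}-e^{\lambda^2v/2}\big|\le\tau
 \quad\text{for }\lambda\in[-\tfrac12,\tfrac12].
\]
\end{enumerate}
\end{theorem}

\subsection{Description of the Procedure}

Set $S=\lceil\tau^{-25}\rceil$, $N=\tau^{-60}$ and $\varrho=1/(nL^2)$. The step size
is $\alpha=1/\lceil(nL/\tau)^{C_1}\rceil$. A \emph{sweep} consists of $4/\alpha^2$
steps. The state is a distribution $p$, initially the input, and an invertible
matrix $A$, initially $\sqrt L\,I$. The procedure picks $i\in\{1,\dots,S-1\}$
uniformly, performs $i$ sweeps, and outputs the current distribution.

For a given state write
\[
 \vb=\E_p\vx,\qquad\bar\vx=A(\vx-\vb),\qquad
 \Sigma=A\,(\Cov_p(\vx)+\varrho I)\,A^{\mathsf T}.
\]
If $\tr\Sigma>NL$, a step does nothing. Otherwise it does the following.

\begin{enumerate}
\item Replace $A$ by $(I+\theta\Sigma)^{-1/2}A$, where $\theta\ge0$ is the least
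value for which the new $\Sigma$ has $\tr\Sigma^2\le2$. Then multiply $A$ on the left
by an orthogonal matrix so that $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$.

\item Compute the third moments $\kappa_{lij}=\E_p[\bar x_l\bar x_i\bar x_j]$. Define
symmetric matrices $T_1,\dots,T_n$ and a vector $\vr$ by
\[
 (T_l)_{ij}=\frac{\sqrt{\sigma_l}\,\kappa_{lij}}{\sigma_l+\sigma_i+\sigma_j},
 \qquad r_l=\sqrt{\sigma_l}\,\tr(T_l\Sigma).
\]
Let $\ve$ be a unit vector with $\vr=\|\vr\|\ve$. Put $f(\vx)=\|\bar\vx\|^2$,
$s=\sqrt{1+\Var_pf}$ and $\tilde f=(f-\E_pf)/s$.

\item Draw uniform signs $\xi_0\in\{\pm1\}$ and
$\boldsymbol\xi,\boldsymbol\xi',\boldsymbol\xi''\in\{\pm1\}^n$, and set
\begin{align*}
 \varphi(\vx)&=\alpha\Big(\sqrt{NL}\sum_l\xi_l\sqrt{\sigma_l}\,\bar x_l
   +\sqrt N\,\xi_0\tilde f(\vx)+\sqrt L\,\boldsymbol\xi''\cdot(\vx-\vb)\Big),\\
 H&=\alpha\Big(\sqrt{NL}\sum_l(\xi_l+\xi'_l)T_l+\frac{\xi_0}{\sqrt N}I\Big)
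   -\alpha^2L\,\ve\ve^{\mathsf T}.
\end{align*}
Replace $p$ by $(1+\varphi)p$ and $A$ by $(I+H)^{-1/2}A$.
\end{enumerate}

When $\tr\Sigma\le NL$, the operator norm of $A$ is at most $\sqrt{NL/\varrho}$. Also
$|\kappa_{lij}|\le\sqrt{\sigma_i\sigma_j}\max\|\bar\vx\|$. So $\varphi$ and $H$ are
bounded by $\alpha$ times a fixed polynomial in $n,L,1/\tau$. We call quantities
with such a bound \emph{negligible}, and take $C_1$ so large that each negligible
quantity below is at most $\tau^{100}$. Since $\E_p\varphi=0$, the new $p$ is a
distribution.

\subsection{The Potential}

Fix $\vu$ as in the theorem. Let $p_t$ be the distribution after $t$ steps and let
$\F_t$ denote the signs drawn in those steps. Put
$z=\vu\cdot\vx-\E_{p_0}[\vu\cdot\vx]$. Let $\mu_t$, $v_t$ and $\chi_t$ be the mean,
variance and third central moment of $z$ under $p_t$. Define
\[
 \bar\vu=(A^{\mathsf T})^{-1}\vu,\qquad\Phi=\|\bar\vu\|^2+\tr\Sigma .
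\]
Then $z-\mu=\bar\vu\cdot\bar\vx$, $\bar\vu^{\mathsf T}\Sigma\bar\vu\le v+1$ and
$\Phi_0\le3L$.

We write $\Delta$ for the change in one step. Let $\lambda_t$ be the deterministic
sequence that moves by $\Delta\lambda_t=\pm\alpha^2$ and follows the route
$0\to1\to-1\to0$ in each sweep. We study $S$ sweeps under a biased law $\PP$. Given
the past, the signs of a step are independent, $\xi_0$ and $\boldsymbol\xi$ are
uniform, and
\[
 \E\xi'_l=-\omega\alpha\sqrt{L\sigma_l}\;\bar u_l,\qquad
 \E\boldsymbol\xi''=\frac{\Delta\lambda}{\alpha\sqrt L}\,\vu,
\]
where $\omega\in\{\pm1\}$ is the sign of $\chi/3-\bar\vu\cdot\vr$. Thus
\begin{equation}\label{eq:tilt}
 \E_\PP[\varphi_t(\vx)\mid\F_t]=\Delta\lambda_t\,(z-\mu_t).
\end{equation}
We \emph{stop} at the first time when $v_t>1$ or $\Phi_t>NL$. From then on the
analysis freezes the state, takes the signs to be uniform, and sets all increments
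to zero. The process is \emph{alive} at $t$ if it has not stopped at or before $t$.
While it is alive, it agrees with $\Split$ and the biases are negligible.

\begin{lemma}\label{lem:drift}
If the process is alive at $t$, then
\[
 \E_\PP[\Delta\Phi_t\mid\F_t]\le
 \alpha^2\Big(3L+\frac{\Phi_t}{N}-\frac{\sqrt N\,L}{9}\,|\chi_t|\Big).
\]
\end{lemma}

\begin{proof}
Part 1 of the step changes $\Phi$ to
$\|\bar\vu\|^2+\theta\,\bar\vu^{\mathsf T}\Sigma\bar\vu+\tr\Sigma_\theta$, where
$\Sigma_\theta=\Sigma(I+\theta\Sigma)^{-1}$. The derivative in $\theta$ is at most
$2-\tr\Sigma_\theta^2$, which is nonpositive up to the chosen value. So $\Phi$ does
not increase, and we now work in the new coordinates.

Let $U=\E_p[\varphi\,\bar\vx\bar\vx^{\mathsf T}]$. A covariance matrix is dominated by
the second moment about any point. Hence the potential after the step is at most
$\bar\vu^{\mathsf T}(I+H)\bar\vu+\tr\big((I+H)^{-1}(\Sigma+U)\big)$. Up to $\alpha^2$
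times a negligible quantity,
\begin{equation}\label{eq:expand}
 \Delta\Phi\le\big(\bar\vu^{\mathsf T}H\bar\vu-\tr H\Sigma\big)+\tr U-\tr HU+\tr H^2\Sigma .
\end{equation}

Write $\|\kappa\|^2=\sum_{l,i,j}\kappa_{lij}^2$. Over the permutations of $(l,i,j)$,
the average of $\sigma_l/(\sigma_l+\sigma_i+\sigma_j)$ is $1/3$, and the average of
$\sigma_l\sigma_i/(\sigma_l+\sigma_i+\sigma_j)^2$ is at most $1/9$. Since $\kappa$ is
symmetric,
\[
 \sum_l\sqrt{\sigma_l}\,\bar u_l\,\bar\vu^{\mathsf T}T_l\bar\vu=\frac\chi3,\qquad
 \sum_{l,i,j}\sqrt{\sigma_l}\,(T_l)_{ij}\kappa_{lij}=\frac{\|\kappa\|^2}3,\qquad
 \sum_l\tr T_l^2\Sigma\le\frac{\|\kappa\|^2}9 .
\]
The conditional expectations of the four terms of~\eqref{eq:expand} therefore
satisfy, up to negligible errors,
\begin{align*}
 \alpha^{-2}\,\E\big[\bar\vu^{\mathsf T}H\bar\vu-\tr H\Sigma\big]
   &=-\sqrt N L\,\big|\chi/3-\bar\vu\cdot\vr\big|-L(\bar\vu\cdot\ve)^2
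     +L\,\ve^{\mathsf T}\Sigma\ve,\\
 \alpha^{-2}\,\E\tr U&\le|\Cov_p(z,f)|\le s,\\
 \alpha^{-2}\,\E\tr HU&=\tfrac13NL\|\kappa\|^2+\Var_p(f)/s
     \ \ge\ \tfrac13NL\|\kappa\|^2+s-1,\\
 \alpha^{-2}\,\E\tr H^2\Sigma&\le\tfrac29NL\|\kappa\|^2+\Phi/N .
\end{align*}
As $\ve^{\mathsf T}\Sigma\ve\le\sqrt2$, we obtain
\[
 \alpha^{-2}\,\E\Delta\Phi\le3L+\frac\Phi N
 -L\Big(\frac N9\|\kappa\|^2+(\bar\vu\cdot\ve)^2
        +\sqrt N\,\big|\chi/3-\bar\vu\cdot\vr\big|\Big).
\]
Finally $|r_l|\le\sum_i\sigma_i|\kappa_{lii}|$, so $\|\vr\|\le\sqrt2\,\|\kappa\|$. Thus
\[
 \tfrac N9\|\kappa\|^2+(\bar\vu\cdot\ve)^2
 \ge\tfrac23\sqrt N\,\|\kappa\|\,|\bar\vu\cdot\ve|\ge\tfrac13\sqrt N\,|\bar\vu\cdot\vr|,
\]
and the triangle inequality completes the proof.
\end{proof}

It follows that the mean and the variance fluctuate little in total, although the
number of sweeps is large. While the process is alive,
$\Delta\mu=\E_p[\varphi\,(z-\mu)]$ and
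$\Delta v=\E_p[\varphi\,(z-\mu)^2]-(\Delta\mu)^2$. By~\eqref{eq:tilt} there are
$\PP$-martingales $M,M'$ with
\[
 \Delta\mu_t=v_t\Delta\lambda_t+\Delta M_t,\qquad
 \Delta v_t=D_t+\Delta M'_t,\qquad
 D_t=\chi_t\Delta\lambda_t-\E_\PP[(\Delta\mu_t)^2\mid\F_t].
\]
Let $Y_t=(\Delta M_t)^2+(\Delta M'_t)^2+|D_t|+\ind[\text{the process stops at }t+1]$,
with $Y_t=0$ once it has stopped.

\begin{lemma}\label{lem:activity}
Over all $S$ sweeps, $\E_\PP\sum_tY_t=O(\eta^4)$.
\end{lemma}

\begin{proof}
All sums run over the times at which the process is alive. There are $4S/\alpha^2$
steps and $4S\le N$. Iterating Lemma~\ref{lem:drift} gives
\[
 \E\Phi_{\rm end}+\frac{\sqrt NL}9\,\E\sum_t\alpha^2|\chi_t|\le e\,(3L+12LS).
\]
So $\E\sum_t|\chi_t\Delta\lambda_t|=O(S/\sqrt N)\le\eta^4$. Summing the expected
increments of $v$ gives $\E v_{\rm end}+\E\sum_t(\Delta\mu_t)^2\le2\eta^4$. Hence
$\E\sum(\Delta M_t)^2\le2\eta^4$ and $\E\sum|D_t|\le3\eta^4$. Since $v_{\rm end}\le2$,
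\[
 \E\sum_t(\Delta M'_t)^2\le\E\sum_t(\Delta v_t)^2
 =\E v_{\rm end}^2-v_0^2-2\,\E\sum_tv_tD_t\le10\eta^4 .
\]
The probability of stopping is at most
$\E v_{\rm end}+\E\Phi_{\rm end}/(NL)=O(\eta^4)$.
\end{proof}

\subsection{Undoing the Tilt}

Let $a$ be the start of a sweep, so that $\lambda_a=0$. For $t\ge a$ put
\[
 \Pi_{a,t}(\vx)=\prod_{r=a}^{t-1}\big(1+\Delta\lambda_r(z-\mu_r)\big).
\]
Up to a negligible error,
$\log\Pi_{a,t}=\lambda_tz-\sum_r\mu_r\Delta\lambda_r$. Suppose that the process is
alive at $t$. Summing by parts twice gives, again up to a negligible error,
\begin{gather}
 \log\Pi_{a,t}(\vx)=\lambda_t(z-\mu_a)-\tfrac12v_a\lambda_t^2-\EE_{a,t},\label{eq:Pi}\\
 \EE_{a,t}=\sum_{r=a}^{t-1}\Big((\lambda_t-\lambda_{r+1})\Delta M_r
   +\tfrac12(\lambda_t-\lambda_{r+1})^2\Delta v_r\Big).\notag
\end{gather}

Let $G_{a,t}(\zeta)$ be the event that the process is alive at $t$ and
$|\EE_{a,r}|\le\zeta$ for all $a\le r\le t$. Let
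$\bar Y=\E_\PP[\sum_{a\le r<t}Y_r\mid\F_a]$. Expand $\EE_{a,r}$ in powers of
$\lambda_r$ and apply Doob's inequality to each martingale that appears. This gives
$\E_\PP[\max_r|\EE_{a,r}|\mid\F_a]=O(\bar Y^{1/2}+\bar Y)$. So if the process is alive
at $a$ and $\zeta\le1$,
\begin{equation}\label{eq:good}
 \bar Y=O(\zeta^4)\quad\Longrightarrow\quad\PP[G_{a,t}(\zeta)\mid\F_a]\ge1-O(\zeta).
\end{equation}

Now put $\rho_r(\vx)=(1+\varphi_r(\vx))/(1+\Delta\lambda_r(z-\mu_r))$, with
$\rho_r=1$ after stopping. By~\eqref{eq:tilt}, $\E_\PP[\rho_r(\vx)\mid\F_r]=1$. Given
$\F_a$, define a law $\QQ_a$ on a point and the later signs: draw $\vx\sim p_a$, and
then draw the signs of each step $r\ge a$ with density $\rho_r(\vx)$ relative to
$\PP$. While the process is alive,
$p_a\prod_{a\le r<t}\rho_r=p_t/\Pi_{a,t}$. Let $\zeta\ge\tau^6$, and let
$E\subseteq G_{a,t}(\zeta)$ be an event determined by $\F_t$. Then~\eqref{eq:Pi}
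gives, for every $\vx$,
\begin{equation}\label{eq:key}
 e^{\lambda_t(z-\mu_a)-v_a\lambda_t^2/2}\;\QQ_a[\vx,E]
 =e^{\pm2\zeta}\;\E_\PP[\ind_E\,p_t(\vx)\mid\F_a],
\end{equation}
where $e^{\pm2\zeta}$ denotes a factor between $e^{-2\zeta}$ and $e^{2\zeta}$.

\subsection{Proof of Theorem~\ref{thm:split}}

By Lemma~\ref{lem:activity} there is $i^*\in\{1,\dots,S-1\}$ such that sweep
$i^*+1$, which runs from time $a$ to time $a'$, has
$\E_\PP\sum_{a\le r<a'}Y_r\le1/S$. Let $G=G_{0,a}(\eta)$. By~\eqref{eq:good},
$\PP[G]\ge1-O(\eta)$.

\paragraph{The weight.}
Let $t_+$ and $t_-$ be the times in the first sweep at which $\lambda=1$ and
$\lambda=-1$. Apply~\eqref{eq:key} from time $0$, first to time $a$ and then to time
$t_\pm$:
\[
 \E_\PP\big[\ind_G\,\E_{p_a}e^{\pm z}\big]
 \le e^{2\eta}\,\E_{\QQ_0}\big[\ind_G\,e^{\pm z}\big]
 \le e^{2\eta}\,\E_{\QQ_0}\big[\ind_{G_{0,t_\pm}(\eta)}\,e^{\pm z}\big]
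 \le e^{4\eta+v_0/2}\le2 .
\]
Let $\Lambda$ be the density of $\PP$ relative to uniform signs on the first $a$
steps. A sign with mean $\theta$ has relative entropy at most $\theta^2$. So one
step contributes at most
$\alpha^2(L\,\bar\vu^{\mathsf T}\Sigma\bar\vu+\|\vu\|^2/L)\le3L\alpha^2$, and
$\E_\PP\log\Lambda\le12LS$. The negative part of $\log\Lambda$ has mean at most $1$.

Let $G^*$ be the part of $G$ on which
\[
 \E_{p_a}e^{|z|}\le\frac1\eta,\qquad
 \E_\PP\Big[\sum_{a\le r<a'}Y_r\;\Big|\;\F_a\Big]\le\tau^{24},\qquad
 \Lambda\le e^{c/2}.
\]
By Markov's inequality, $\PP[G^*]\ge1-O(\eta)$. Define
\[
 \Gamma=e^{-2\eta}\,(S-1)\,\ind[i=i^*]\,\ind_{G^*}\,\Lambda\ \le\ e^c .
\]

\paragraph{Proof of (i).}
We have $\E[\Gamma q(\vx)]=e^{-2\eta}\E_\PP[\ind_{G^*}p_a(\vx)]$. By~\eqref{eq:key},
the measure on points and signs defined by $\Gamma q$ is dominated by $\QQ_0$
restricted to $G^*$. The point has law $p_0$ under $\QQ_0$, which proves the first
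claim. The total mass is $\E\Gamma\ge1-O(\eta)$. It remains to show that
$\QQ_0[G,\ p_a(\vx)>e^cp_0(\vx)]=O(\eta)$.

Let $V=\sum_{r<a}\ind[\Pi_{0,r}(\vx)\ge e^{-2}]\log\rho_r(\vx)$. While the process is
alive,
\[
 \E_{\QQ_0}[\log\rho_r(\vx)\mid\vx,\F_r]\le\Var_\PP(\rho_r(\vx)\mid\F_r)
 \le2\alpha^2\big(NL\,\bar\vx^{\mathsf T}\Sigma\bar\vx+N\tilde f(\vx)^2+4L\big).
\]
The right side has mean $O(\alpha^2NL)$ under $p_r$, because $\tr\Sigma^2\le2$. Under
$\QQ_0$, the pair $(\vx,\F_r)$ has law $\PP\cdot p_r/\Pi_{0,r}$, which is at most
$e^2\,\PP\cdot p_r$ where the indicator is $1$. Hence $\E_{\QQ_0}V=O(NLS)$. Also
$\E_{\QQ_0}e^{-V}=1$, so the negative part of $V$ has mean at most $1$. Therefore
$\QQ_0[V>c-1]=O(NLS/c)=O(\eta)$.

On $G\cap\{|z|\le1\}$, equation~\eqref{eq:Pi} shows that every indicator in $V$
equals $1$ and that $p_a(\vx)/p_0(\vx)=e^V\Pi_{0,a}(\vx)\le e^{V+1}$. Since
$\QQ_0[|z|>1]\le\eta^4$, part (i) follows.

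\paragraph{Proof of (ii).}
Fix an outcome in $G^*$, so that $q=p_a$ and $Z=z-\mu_a$. The process is alive, so
$v_a\le1$. By Jensen's inequality $e^{|\mu_a|}\le1/\eta$, so
$\E_qe^{|Z|}\le\eta^{-2}$.

Continue the biased process for one more sweep, and let $\zeta=\tau^6$.
By~\eqref{eq:good}, and by~\eqref{eq:key} at $t=a'$, the event $G_{a,a'}(\zeta)$ has
probability $1-O(\zeta)$ under both $\PP[\,\cdot\mid\F_a]$ and $\QQ_a$. The same then
holds for the larger events $G_{a,t}(\zeta)$ with $a\le t\le a'$.

Take such a $t$ with $|\lambda_t|\le1/2$, and split
$\E_qe^{\lambda_tZ}=\E_{\QQ_a}e^{\lambda_tZ}$ according to whether $G_{a,t}(\zeta)$
occurs. By~\eqref{eq:key}, the event contributes
$e^{v_a\lambda_t^2/2}(1\pm O(\zeta))$. By Cauchy--Schwarz, its complement contributes
at most $\sqrt{\eta^{-2}\cdot O(\zeta)}=O(\tau^2)$. The values $\lambda_t$ form a grid
of spacing $\alpha^2$, and both moment generating functions are
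$O(\eta^{-2})$-Lipschitz on $[-\frac12,\frac12]$. So they differ by
$O(\tau^2)\le\tau$ on the whole interval. \qed

\section{Learning the ReLU}

\subsection{Construction of the Kernel}

We apply $\Split$ at a decreasing sequence of scales. A piece whose variance stays
large puts little mass near the kink and can be ignored. The other pieces end up
with exponential tails.

\begin{theorem}\label{thm:bump}
Let $\beta\le\eta_0$ and $K=\beta^{-C_2/\beta^2}$, and suppose $\log k\ge K^2$.
Consider the functions $g(\vw\cdot\vx)$, where $\|\vw\|\le1$ and $g:\R\to[-1,1]$ is
supported on $[-1/k,1/k]$ and has Lipschitz constant at most $k(\log k)/K^2$. This
class has adaptive $(O(\beta),2^{O(k)})$-kernels.
\end{theorem}

\begin{proof}
Let $\nu$ be the uniform distribution on the given points. Let $s_j=2^jK/k$, and let
$J$ be least with $s_J\ge1$. For $1\le j\le J$ put
\[
 \eta_j=\beta/j^2,\qquad\tau_j=\eta_j^{C_0/\beta^2},\qquad L_j=2/s_j\ge1,\qquad
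 c_j=L_j\tau_j^{-90}.
\]
For large $C_2$,
\[
 \sum_jc_j\le\frac{2k}K\sum_{j\ge1}2^{-j}(j^2/\beta)^{90C_0/\beta^2}\le k .
\]
A \emph{run} sets $\nu_J=\nu$, computes $\nu_{j-1}=\Split(\nu_j,L_j,\tau_j)$ for
$j=J,\dots,1$, and returns $\phi(\vx)=\min\{\nu_0(\vx)/\nu(\vx),e^k\}$. The algorithm
makes $R=2^{O(k)}$ independent runs and outputs the kernel
\begin{equation}\label{eq:kernel}
 \frac1R\sum_{i=1}^R\phi_i(\vx)\phi_i(\vx')\cdot\MK_{\lfloor\sqrt k\rfloor}(\vx,\vx').
\end{equation}

Fix $\vw$ and $g$, and let $\mathcal S$ be the slab $|\vw\cdot\vx|\le1/k$. If
$\Var_{\nu_j}(\vw\cdot\vx)\le s_j^2$, let $\Gamma_j$ be the weight that
Theorem~\ref{thm:split} gives to call $j$, with $\eta=\eta_j$ and
$\vu=\eta_j^2\vw/s_j$. Otherwise let $\Gamma_j=0$. The condition always holds for
$j=J$. Put
\[
 \Gamma'_j=\Gamma_j\,\ind\big[\Var_{\nu_{j-1}}(\vw\cdot\vx)\le s_{j-1}^2\big],\qquad
 \Gamma=\prod_j\Gamma'_j\le e^k .
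\]
By part (i), $\E[\Gamma\nu_0]\le\nu$. So $\E\Gamma\le1$, and
$\theta(\vx)=\E[\Gamma\phi(\vx)]$ lies in $[0,1]$.

\emph{The surviving pieces cover the slab.} Suppose $\Gamma_j>0=\Gamma'_j$. Then
$\vu\cdot\vx$ has variance at least $\eta_j^4/4\ge\eta_j^5$ under $\nu_{j-1}$. Since
$\beta s_{j-1}\ge1/k$, part (ii) and Lemma~\ref{lem:anti} give
$\nu_{j-1}(\mathcal S)\le C\beta$. Let $I_j$ be the indicator of
$\nu_{j-1}(\vx)\le e^{c_j}\nu_j(\vx)$. Condition on the earlier calls, and suppose
that $\nu_j$ meets the variance condition. By part (i), for every
$0\le F\le\ind_{\mathcal S}$,
\[
 \E\big[\Gamma'_j\,\E_{\nu_{j-1}}[I_jF]\big]
 \ge\E_{\nu_j}F-C\eta_j-C\beta\,\E[\Gamma_j-\Gamma'_j].
\]
Take $F=\ind_{\mathcal S}\prod_{i>j}I_i$, multiply by $\prod_{i>j}\Gamma'_i$, take
expectations, and sum over $j$. We have $\sum_j\eta_j=O(\beta)$. Each $\Gamma_j$ has
conditional mean at most $1$, so the discarded weights
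$(\Gamma_j-\Gamma'_j)\prod_{i>j}\Gamma'_i$ have total expectation at most $1$. Where
all $I_j$ equal $1$ we have $\nu_0=\phi\,\nu$. We conclude that
\begin{equation}\label{eq:cover}
 \E_\nu\big[\ind_{\mathcal S}\,(1-\theta)\big]=O(\beta).
\end{equation}

\emph{Approximation on a surviving piece.} Suppose $\Gamma>0$, and let
$t=\beta^2(\vw\cdot\vx-\E_{\nu_0}[\vw\cdot\vx])/s_1$. By part (ii) for the last call,
$\E_{\nu_0}e^{|t|}\le\beta^{-4}$. As a function of $t$, $g$ is supported on an
interval of length at most $1$, and its Lipschitz constant is at most
$2(\log k)/(K\beta^2)\le\beta\log k$. Lemma~\ref{lem:exp} yields a polynomial of
degree at most $\sqrt k$ in $t$. Written as $P(\vw\cdot\vx)$, it satisfies
\[
 \E_{\nu_0}\big|g(\vw\cdot\vx)-P(\vw\cdot\vx)\big|\le O(\beta)+\beta^{-4}/k=O(\beta).
\]
The polynomial is $O(1)$ for $|t|\le1$, and $|t|\le k$ whenever $|\vw\cdot\vx|\le1$.
The coefficient bound of Fact~\ref{fact:kernel} therefore gives
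$|P|\le k^{O(\sqrt k)}\le2^{O(k)}$ on $[-1,1]$. When $\Gamma=0$, put $P=0$.

Let $\hat g(\vx)=\E[\Gamma\phi(\vx)P(\vw\cdot\vx)]$. Since $\phi\,\nu\le\nu_0$,
\eqref{eq:cover} gives
\[
 \E_\nu|g-\hat g|\le\E_\nu[\ind_{\mathcal S}(1-\theta)]
 +\E\big[\Gamma\,\E_{\nu_0}|g-P|\big]=O(\beta).
\]
The variable $\Gamma\phi(\vx)P(\vw\cdot\vx)$ is bounded by $2^{O(k)}$. So for a
suitable $R=2^{O(k)}$, its average over the runs differs from $\hat g(\vx)$ by at
most $\beta$ in expectation. The kernel~\eqref{eq:kernel} has the feature map
$R^{-1/2}(\phi_i(\vx)\psi_{\lfloor\sqrt k\rfloor}(\vx))_{i\le R}$, of norm $2^{O(k)}$.
By Fact~\ref{fact:kernel}, the average is a linear function of these features of
norm $2^{O(k)}$.
\end{proof}

\begin{corollary}\label{cor:relu}
ReLUs with $\|\vw\|\le1$ have adaptive $(\eps,2^{O(\mathcal K(\eps))})$-kernels.
\end{corollary}

\begin{proof}
Let $\beta=(\log\log(1/\eps))^{-2/5}$ and $k=C\beta/\eps$. Then
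$\log K=o(\log\log(1/\eps))$, so $\log k\ge K^2$. Let $F$ be the convolution of
$\max(0,t)$ with a fixed smooth even probability density, rescaled to have support
$[-1/k,1/k]$. Write $\max(0,t)=F(t)+g(t)/k$. The function $g$ is bounded by $1$, is
$k$-Lipschitz, and is supported on $[-1/k,1/k]$. So Theorem~\ref{thm:bump}
approximates $g(\vw\cdot\vx)/k$ with error $O(\beta/k)$.

The sixth derivative of $F$ is $O(k^5)$. By Jackson's theorem, $F$ is within
$O(\beta/k)$ of a polynomial of degree $d=\lceil k\beta^{-1/6}\rceil$. Add $\MK_d$
to the kernel and use Fact~\ref{fact:kernel}. The total error is
$O(\beta/k)\le\eps$, and all norms are $2^{O(d)}$ with
$d=O(\beta^{5/6}/\eps)=O(\mathcal K(\eps))$.
\end{proof}

\subsection{Description of the Output Hypothesis}\label{sec:hyp}

The kernel is only guaranteed to work on the points from which it was built. We
therefore include the test point in the construction.

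Draw $m$ examples and build $\Psi_1,\dots,\Psi_m$ from their inputs. Run projected
online gradient descent over the ball $\|\vv\|\le B$ on the losses
$\ell(\langle\vv,\Psi_i\rangle,y_i)$. This needs only the Gram matrix. For convex
losses with gradients of norm at most $B'$, the regret on every sequence is
$O(BB'\sqrt m)$~\cite{Zinkevich}. Let $h_i(\vx)$ be the clipped prediction in round
$i$ when the whole computation is repeated, with the same coins, after replacing
$\vx_i$ by $\vx$. The hypothesis is $h_i$ for a uniformly random $i$.

\begin{lemma}\label{lem:learn}
A class with adaptive $(\eps,B)$-kernels is agnostically learnable to excess loss
$4\eps$ in time $\poly(n,B,1/\eps,\log(1/\delta))$.
\end{lemma}

\begin{proof}
The function $h_i$ does not depend on $(\vx_i,y_i)$. So its expected loss under $\D$
is the expected loss of the clipped prediction in round $i$. Average over $i$ and
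compare with the vector that best approximates a near-optimal concept. The expected
loss of the hypothesis is at most $\opt+\eps+O(B^2/\sqrt m)$, which is at most
$\opt+2\eps$ for a suitable $m=O(B^4/\eps^2)$.

The loss is nonnegative and $\opt\le2$. By Markov's inequality, the hypothesis has
loss at most $\opt+3\eps$ with probability $\Omega(\eps)$. Repeat
$O(\eps^{-1}\log(1/\delta))$ times and select the best hypothesis on a fresh sample.
\end{proof}

\subsection{Formal Version of Theorem~\ref{thm:main} and Its Proof}

\begin{theorem}[Formal Version of Theorem~\ref{thm:main}]
Let $\ell$ be convex and $1$-Lipschitz on $[0,1]$. ReLUs with $\|\vw\|\le1$ are
agnostically learnable on $\Sph^{n-1}$ with respect to $\ell$ in time
$2^{O(\mathcal K(\eps))}\cdot\poly(n,\log(1/\delta))$. If $\ell$ is also monotone,
they are reliably learnable in the same time.
\end{theorem}

\begin{proof}
The agnostic statement follows from Corollary~\ref{cor:relu} and
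Lemma~\ref{lem:learn} by rescaling $\eps$.

For the reliable statement we may assume that $\ell(y,y)=0$. Then
$\ell=\ell_-+\ell_+$, where $\ell_-(t,y)=\ell(\min(t,y),y)$ is nonincreasing and
$\ell_+(t,y)=\ell(\max(t,y),y)$ is nondecreasing. Both are convex and
$1$-Lipschitz. Let $\mathsf T_d$ be the Chebyshev polynomial. For a suitable
$d=O(\eps^{-1/2}\log(1/\eps))$, the polynomial $Q(z)=\eps^3\mathsf T_d(1+2z)^2$ is
nonnegative, at most $\eps^3$ on $[-1,0]$, and at least $1$ on $[\eps,1]$. In
particular $Q(z)\ge\max(0,z)-\eps$ on $[-1,1]$. By Fact~\ref{fact:kernel},
$Q(\vw\cdot\vx)$ has norm $2^{O(d)}\le2^{O(\mathcal K(\eps))}$ for the kernel
$\MK_{2d}$.

Run the algorithm of Section~\ref{sec:hyp} with two scores,
$s=\langle\vv,\Psi_i\rangle$ and $t=\langle\vv',\psi_{2d}(\vx_i)\rangle$, and the
surrogate loss
\[
 \ell^*(s,t,y)=\begin{cases}
  \ell_-(\min(s,t),y)+\ell_+(s,y)&\text{if }y>0,\\
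  \eps^{-2}\max(0,t)&\text{if }y=0.
 \end{cases}
\]
This loss is convex and $O(\eps^{-2})$-Lipschitz in $(s,t)$. Predict $h=0$ if
$t\le\eps$, and $h=\clip(\min(s,t))$ otherwise. For $y>0$ we have
$\ell(h,y)\le\ell^*+\eps$. For $y=0$ we have $\ind[h\ne0]\le\eps\,\ell^*$.

Now let $\LL_{=0}(\relu_\vw)=0$. Compare with the pair in which $s$ approximates
$\relu_\vw$ and $t=Q(\vw\cdot\vx)$. When $y=0$ we have $\vw\cdot\vx\le0$ almost
surely, so $\ell^*\le\eps$. When $y>0$ we have
$\ell^*\le\ell(\relu_\vw(\vx),y)+2|s-\relu_\vw(\vx)|+\eps$. As in
Lemma~\ref{lem:learn}, with $m=2^{O(\mathcal K(\eps))}$ the hypothesis satisfies
\[
 \E\big[\LL_{>0}(h)+\eps^{-1}\LL_{=0}(h)\big]\le\LL_{>0}(\relu_\vw)+O(\eps).
\]
Repetition and validation give the same bound on the bracketed quantity with
probability $1-\delta$. The right side is $O(1)$, so $\LL_{=0}(h)=O(\eps)$ as well.
Rescaling $\eps$ completes the proof.
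\end{proof}

\section{Networks of ReLUs and Halfspaces}

\subsection{Application: Depth-Two Networks}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Here the loss is convex and $1$-Lipschitz on $[-W,W]$. Divide the predictions and
the loss by $W$. The networks become combinations of ReLUs with $\sum|c_i|\le1$, and
the required accuracy becomes $\eps/W$. The kernel of Corollary~\ref{cor:relu} does
not depend on $\vw$. So we can combine the approximating vectors with the same
coefficients, and neither the norm bound nor the expected error increases. Apply
Lemma~\ref{lem:learn}.
\end{proof}

\subsection{Application: Halfspaces with a Margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $r_\gamma(t)=\max(-1,\min(1,t/\gamma))$. Take $\beta=\eps/C$ and
$k=2K^2/(\gamma\log(1/\gamma))$. For small $\gamma$ we have $k\le1/\gamma$ and
$\log k\ge\max\{K^2,\frac12\log(1/\gamma)\}$. The function $g=(r_\gamma-r_{1/k})/2$ is
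supported on $[-1/k,1/k]$, and its Lipschitz constant is at most
$1/\gamma\le k(\log k)/K^2$. So Theorem~\ref{thm:bump} applies to it. By Jackson's
theorem, $r_{1/k}$ is within $\beta$ of a polynomial of degree $O(k/\beta)$. Hence
the functions $r_\gamma(\vw\cdot\vx)$ have adaptive
$(O(\beta),2^{O(k/\beta)})$-kernels.

Apply Lemma~\ref{lem:learn} with the loss $|t-y|/2$ on $[-1,1]$. The loss of
$r_\gamma(\vw\cdot\vx)$ is at most $\Pr[y\,\vw\cdot\vx<\gamma]$. If $h$ is the
resulting hypothesis and $\theta$ is uniform in $[-1,1]$, then
$\mathrm{sign}(h(\vx)-\theta)$ has expected error $\E|h(\vx)-y|/2$. Choose the best
$\theta$ on a fresh sample.
\end{proof}

The same kernel learns the $R$-Lipschitz piecewise linear transfer function
of~\cite{SSS,GKKT}, to any fixed accuracy, in time $2^{O(R/\log R)}\cdot n^{O(1)}$.

\section{Hardness of Learning the ReLU}\label{sec:hard}

In this section $n\ge1/\eps$. We first show that the kernel has to depend on the
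data. The proof is an instance of Sherstov's pattern matrix method~\cite{She11};
see~\cite{KS,DLS} for related bounds for halfspaces.

For even $d$, let $F(\va)=\max(0,\sum_ia_i)$ on $\{\pm1\}^d$. Then
\begin{equation}\label{eq:maj}
 \tfrac12\big(F(1,\va')-F(-1,\va')\big)=\ind\big[\textstyle\sum_ia'_i>0\big].
\end{equation}

\begin{proposition}
Let $\Psi$ be a random feature map on $\Sph^{n-1}$ with $\|\Psi(\vx)\|\le B$.
Suppose that for every unit vector $\vw$ and every distribution $\nu$,
\[
 \E_\Psi\min_{\|\vv\|\le B}\E_\nu\big|\langle\vv,\Psi(\vx)\rangle-\relu_\vw(\vx)\big|\le\eps .
\]
Then $B\ge2^{\Omega(1/\eps)}$.
\end{proposition}

\begin{proof}
Let $d$ be the largest even integer below $1/(10\eps)$. Majority has approximate
degree $\Omega(d)$~\cite{Paturi}. By~\eqref{eq:maj}, approximating $F$ to within
$1/3$ also needs degree $\Omega(d)$. By duality there is a function $\pi$ on the cube
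with $\sum|\pi|=1$ and $\sum\pi F\ge1/3$ that is orthogonal to all polynomials of
degree less than some $d'=\Omega(d)$.

Let $\vx$ be uniform in $\{\pm1\}^{d\times2}/\sqrt{2d}$. Let $\vw$ have one nonzero
entry $\pm1/\sqrt d$ in each of the $d$ pairs, with uniform position and sign. Let
$a_i$ be the sign of the contribution of pair $i$ to $\vw\cdot\vx$, so that
$\relu_\vw(\vx)=F(\va)/(\sqrt2d)$. Put $M(\vw,\vx)=2^d\pi(\va)$. Then
$\E[M\,\relu_\vw(\vx)]\ge2\eps$. Apply the hypothesis, for each $\vw$, to the
distribution with density $|M(\vw,\cdot)|$. This gives $\Psi$ and vectors $\vv_\vw$
with $\E[M\,\langle\vv_\vw,\Psi(\vx)\rangle]\ge\eps$.

The Fourier coefficients of $2^d\pi$ are at most $1$ in absolute value and vanish
below degree $d'$. As an operator between the two $L^2$ spaces, $\prod_{i\in T}a_i$
has norm $2^{-|T|/2}$, and distinct sets $T$ have orthogonal row spaces and
orthogonal column spaces. Hence $\eps\le2^{-d'/2}B^2$.
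\end{proof}

\begin{proposition}
Any statistical query algorithm that agnostically learns ReLUs under the absolute
loss needs $2^{\Omega(\eps^{-2/3})}$ queries or tolerance
$2^{-\Omega(\eps^{-2/3})}$. For a suitable $1$-Lipschitz activation, depending on
$\eps$, the same holds with exponent $\Omega(1/\eps)$.
\end{proposition}

\begin{proof}
Let $d$ be even and let $\vx$ be uniform in $\{\pm1\}^{2d}/\sqrt{2d}$. Let $T$ be an
unknown set of $d$ coordinates, let $\chi_T$ be the product of their signs, and let
$\vw=\ind_T/\sqrt d$. For the labels $y=(1\pm\chi_T)/2$, a hypothesis with values in
$[0,1]$ has loss $\frac12\mp\E[h\chi_T]$.

The top Fourier coefficient of majority has magnitude $\Theta(d^{-1/2})$. So
\eqref{eq:maj} gives $|\E[\relu_\vw\chi_T]|=\Theta(d^{-3/2})$, and we choose the sign
in $y$ to match. The possible values of $\vw\cdot\vx$ are $\sqrt2/d$ apart, and
$\chi_T$ alternates along them. So a $1$-Lipschitz zigzag function of $\vw\cdot\vx$
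has correlation $\Theta(1/d)$ with $\chi_T$.

In either case, if $\eps$ is at most half of the correlation, the learner finds a
function with inverse polynomial correlation with one of $2^{\Omega(d)}$ orthogonal
parities. This needs $2^{\Omega(d)}$ queries or tolerance
$2^{-\Omega(d)}$~\cite{BFJKMR}.
\end{proof}

\section{Conclusions and Open Problems}

Kernels built from unlabeled data learn ReLUs, depth-two networks and halfspaces
with a margin faster than polynomial approximation allows, under every
distribution. A large gap remains between our exponent $\mathcal K(\eps)$ and the
lower bound $\eps^{-2/3}$. Two steps limit the present argument.
Lemma~\ref{lem:anti} needs exponentially fine control of the moment generating
function, and this is why the ReLU gains less than the halfspace.
Lemma~\ref{lem:exp} gains only a logarithm, because we use polynomials in
$\vw\cdot\vx$ on each piece. Is there an algorithm for the absolute loss with running
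time $2^{O(\eps^{-1+c})}\cdot n^{O(1)}$ for some $c>0$?

\end{document}
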